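\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

\title{\bf Vanishing Asymmetric Delays in Linear-Quadratic Non-zero Sum Differential Games: Persistence and Loss of the Nash Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper asks whether the open-loop Nash equilibrium of a linear-quadratic stochastic differential game survives small information delays $0<h_2<h_1$, given that the delay-free Riccati equations are solvable. It does, with error $O(\sqrt{h_1})$, if a determinant attached to the faster player never vanishes. When the last zero of this determinant is interior and simple, we introduce two explicit numbers $\kappa$ and $\lambda$. Suppose that $\kappa>0$ and that the state equation satisfies an irreducibility condition. If $\lambda<1/2$, then for all small delays there is no equilibrium from any initial state at which the controls cannot cancel the diffusion. If $\lambda>1/2$, a parabola $h_1-h_2=\theta_ch_2^2$ asymptotically separates this behaviour from a regime in which the equilibria, if there are any, form an infinite-dimensional affine space. Both cases occur on open sets of games with positive definite weights, whose equilibrium does survive small delays with $h_1\le h_2$.

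\section{Introduction}

Non-zero sum differential games go back to Starr and Ho \cite{SH1969}. In the stochastic {\it linear-quadratic} (LQ) case, Hamad\`ene \cite{H1999} described open-loop Nash equilibria by {\it forward-backward stochastic differential equations} (FBSDEs). Sun and Yong \cite{SY2019} allowed both players to act on the diffusion, and represented the equilibrium through two coupled non-symmetric Riccati equations. Their representation needs one block matrix, called $G$ below, to stay invertible.

In practice information arrives late. LQ control with input delay, and the FBSDEs that it produces, were solved by Zhang and Xu \cite{ZX2017} and Ma et al. \cite{MXZ2024}. Li et al. \cite{LQD2026} treated a discrete-time game with additive noise, a one-step delay and nested observations. The work closest to ours is Ye and Shi \cite{YS2025}, whose model we use. There the players see the noise with different delays, and a feedback formula for the equilibrium is given when a system of Riccati equations is solvable. That formula inverts the faster player's diagonal block of $G$ as well as its Schur complement. The delay-free theory puts no condition on this block, and the condition does not fade as the delays shrink. Is it an artefact of the method, or can an arbitrarily small lead in information destroy the equilibrium?

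Sensitivity to small perturbations is known in neighbouring settings. Datko \cite{D1988} showed that small delays can destabilize hyperbolic feedback systems. Rubinstein \cite{R1989} and Hogeboom-Burr and Y\"uksel \cite{HY2021} gave static games whose equilibria or equilibrium values are discontinuous in the information structure. We know of no earlier study of the vanishing-delay limit of the present game.

We show that the extra condition is a real obstruction, and describe what happens when it fails. Assume that the delay-free Riccati equations are solvable, and let $\rho(t)$ be the determinant of the faster player's block along their solution. If $\rho$ has no zero, or if the delays are equal, the equilibrium persists (Theorem \ref{T1}). Suppose instead that the last zero of $\rho$ is interior and nondegenerate, and that $(h_1-h_2)/h_2^2\to\theta\in[0,\infty]$. We compute an index of the game and of $\theta$, for every $\theta$ when a certain constant $\kappa$ is positive, and for $\theta=0$ when it is negative. If the index exceeds $1/2$, the set of equilibria is empty or infinite-dimensional. If it is below $1/2$, and the state equation is irreducible, there is no equilibrium unless the controls can cancel the initial diffusion (Theorem \ref{T2}). Both alternatives occur on open sets of games with three states and scalar controls (Theorem \ref{T3}). No solvability is assumed for any delayed equation, and non-existence is proved among all square-integrable admissible controls.

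Two classical devices are borrowed. We expand each process by martingale representation, as Yong \cite{Y2008} does for backward stochastic Volterra equations. The threshold $1/2$ comes from the integration by parts that proves Hardy's inequality \cite{HLP1952}.

Section 2 sets up the game and the question. Section 3 contains the results and their proofs, and Section 4 lists what is left open.

\textit{Notations}: A prime denotes transposition, and $\adj$, $\tr$, $\im$ denote adjugate, trace and range. We fix a one-dimensional Brownian motion $w(\cdot)$ with augmented filtration $\{\mathcal F_t\}$, put $\mathcal F_t:=\mathcal F_0$ for $t<0$, and write $\E_t:=\E[\,\cdot\,|\mathcal F_t]$.

\section{Problem formulation}

The state $x(\cdot)\in\R^n$ starts from a deterministic $x_0$ and evolves on $[0,T]$ by
\begin{equation}\label{state}
dx(t)=[Ax(t)+Bu(t)]dt+\sigma(t)dw(t),\qquad \sigma(t):=\bar Ax(t)+\bar Bu(t).
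\end{equation}
Here $u$ is the column formed by the controls $u_i\in\R^{d_i}$, $i=1,2$, and $A$, $\bar A$, $B=(B_1,B_2)$, $\bar B=(\bar B_1,\bar B_2)$ are constant matrices. Player $i$ has delay $h_i\ge0$: the control $u_i$ is admissible if it is square-integrable and $\mathcal F_{t-h_i}$-adapted. Unless stated otherwise, player 2 is at least as fast as player 1, that is, $\Delta:=h_1-h_2\ge0$. Player $i$ minimizes
\begin{equation}
J_i(u)=\frac12\E\bigg\{\int_0^T[x'Q_ix+u_i'R_iu_i]dt+x'(T)H_ix(T)\bigg\},\qquad Q_i,H_i\ge0,\quad R_i>0.
\end{equation}
An admissible pair is a (Nash) {\it equilibrium} if each $u_i$ minimizes $J_i$ while the other control process is held fixed.

For pairs $K=(K_1,K_2)$ and $P=(P_1,P_2)$ of $n\times n$ matrices, not necessarily symmetric, put
\begin{gather*}
G(P):=\begin{bmatrix}R_1+\bar B_1'P_1\bar B_1&\bar B_1'P_1\bar B_2\\ \bar B_2'P_2\bar B_1&G_2(P)\end{bmatrix},\qquad G_2(P):=R_2+\bar B_2'P_2\bar B_2,\\
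L_i(K,P):=B_i'K_i+\bar B_i'P_i\bar A,\quad \Theta^{(0)}:=0,\quad\Theta^{(1)}:=-\begin{bmatrix}0\\G_2^{-1}L_2\end{bmatrix},\quad\Theta^{(2)}:=-G^{-1}\begin{bmatrix}L_1\\L_2\end{bmatrix},\\
F_i^{(j)}(K,P):=A'K_i+K_iA+\bar A'P_i\bar A+Q_i+(K_iB+\bar A'P_i\bar B)\Theta^{(j)}(K,P).
\end{gather*}
The superscript $j$ counts the players who can react. We write $F^{(j)}=(F_1^{(j)},F_2^{(j)})$, $H=(H_1,H_2)$, and so on. The following assumption is in force throughout.

\medskip
\noindent{\bf (A1)} The equation $-\dot P^0=F^{(2)}(P^0,P^0)$, $P^0(T)=H$, has a solution on $[0,T]$ with $G(P^0(t))$ invertible for all $t$.
\medskip

These are the Riccati equations of \cite{SY2019}. They give the delay-free equilibrium $u^0=\Theta^{(2)}(P^0,P^0)x$. Our question is the following.

\medskip
\noindent{\bf Problem VD (vanishing delays):} Decide whether the game has a unique equilibrium for all small delays, and whether this equilibrium tends to $u^0$.
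\medskip

The answer depends on
\begin{equation}
r(P):=\det G_2(P),\qquad\rho(t):=r(P^0(t)).
\end{equation}

\begin{Remark}
We always have $\rho(T)>0$. By (A1), $\rho$ has no zero if $\bar B_1=0$ or $\bar B_2=0$. It has none if $n=1$, since $P_2^0$ then solves a scalar linear equation with nonnegative data. So a zero needs a vector state and two players acting on the diffusion.
\end{Remark}

\section{Main results}

We first reduce the game to a family of deterministic problems, one for each time $s$ at which noise arrives. This gives the persistence theorem. We then follow the delayed Riccati equations up to a singular time, and study the deterministic problems that pass through it.

As $J_i$ is convex and quadratic in $u_i$, the usual stationarity conditions (compare \cite[Lemma 3.1]{YS2025}) are necessary and sufficient. Thus $u$ is an equilibrium if and only if (\ref{state}) holds together with
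\begin{equation}\label{ham}
\begin{cases}
-dp_i=[A'p_i+\bar A'q_i+Q_ix]dt-q_idw,\qquad p_i(T)=H_ix(T),\\
R_iu_i(t)+\E_{t-h_i}[B_i'p_i(t)+\bar B_i'q_i(t)]=0,\qquad i=1,2.
\end{cases}
\end{equation}
Every square-integrable adapted process can be written as $f(t)=\E f(t)+\int_0^tf(t,s)dw(s)$, with a unique square-integrable {\it kernel} $f(t,s)$ adapted in $s$. We denote the kernels of $x,u,p_i,q_i$ by $X,U,Y_i,Z_i$. For fixed $s$, consider the following system in $t$:
\begin{equation}\label{det}
\begin{cases}
\dot X=AX+BU,\qquad-\dot Y_i=A'Y_i+\bar A'Z_i+Q_iX,\qquad Y_i(T)=H_iX(T),\\
R_iU_i+\mathbf 1_{\{t-s>h_i\}}(B_i'Y_i+\bar B_i'Z_i)=0,\qquad i=1,2.
\end{cases}
\end{equation}
Solutions are required to have $X,Y$ absolutely continuous and $U,Z\in L^2$.

\begin{mylem}\label{L1}
Square-integrable adapted processes $(x,u,p,q)$ solve (\ref{state}) and (\ref{ham}) if and only if:

(a) their means solve (\ref{det}) on $[0,T]$, with both indicators replaced by $1$ and $X(0)=x_0$;

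(b) for a.e. $s$, almost surely, their kernels solve (\ref{det}) on $[s,T]$, with $X(s,s)=\sigma(s)$ and $Y_i(s,s)=q_i(s)$.
\end{mylem}

\begin{proof}
By the stochastic Fubini theorem, a process $f(t)=f_0+\int_0^ta(\xi)d\xi+\int_0^tc(\xi)dw(\xi)$ with deterministic $f_0$ has kernel $c(s)+\int_s^ta(\xi,s)d\xi$. The process $\E_{t-h}f(t)$ has mean $\E f(t)$ and kernel $\mathbf 1_{\{t-s>h\}}f(t,s)$. Two processes, or two terminal values, agree exactly when their means and kernels agree. Apply this to each equation.
\end{proof}

Let $j(t,s)$ be the number of indices $i$ with $t-s>h_i$. We use the delayed Riccati system
\begin{equation}\label{ric}
\begin{cases}
-\partial_tK(t,s)=F^{(j(t,s))}(K(t,s),P(t)),\quad K(T,s)=H,\qquad\tau\le s\le t\le T,\\
P(t)=K(t,t),\qquad-\dot S(t)=F^{(2)}(S(t),P(t)),\quad S(T)=H.
\end{cases}
\end{equation}
A {\it solution on $[\tau,T]$} consists of continuous $K,P,S$ satisfying the integrated equations, with $G(P(t))$ invertible on $[\tau,T]$ and, if $\Delta>0$, with $G_2(P(t))$ invertible on $[\tau+h_2,T]$. By Gronwall's inequality it is unique, and $K(t,s)=S(t)$ for $t\ge s+h_1$. Given a solution, let $\Theta(t,s):=\Theta^{(j(t,s))}(K(t,s),P(t))$, and define $\Phi$ and $\Gamma$ by
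\[
\partial_t\Phi(t,s)=[A+B\Theta(t,s)]\Phi(t,s),\quad\Phi(s,s)=I,\qquad\Gamma:=(\bar A+\bar B\Theta)\Phi .
\]
By the {\it closed system} we mean (\ref{det}) with $Z_i=P_i(t)(\bar AX+\bar BU)$.

\begin{mylem}\label{L2}
Let (\ref{ric}) be solvable on $[\tau,T]$, where $\tau\ge0$.

(a) For $s\ge\tau$, the solutions of the closed system on $[s,T]$ are exactly $X=\Phi(t,s)X(s)$, $U=\Theta X$, $Y_i=K_iX$. On an interval $[t_0,T]\subset[\tau,T]$ where both indicators equal $1$, its solutions are exactly those of $\dot X=AX+BU$, $U=\Theta^{(2)}(S,P)X$, $Y_i=S_iX$.

(b) Every equilibrium satisfies $q_i=P_i\sigma$ a.e. on $[\tau,T]$.
\end{mylem}

\begin{proof}
Take a solution of (\ref{det}) with $s\ge\tau$, and put $\mathcal E_i:=Z_i-P_i(\bar AX+\bar BU)$ and $\tilde Y_i:=Y_i-K_iX$. The second line of (\ref{det}) expresses $U-\Theta X$ as a linear function of $(\tilde Y,\mathcal E)$ with bounded coefficients. Moreover,
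\[
-\dot{\tilde Y}_i=A'\tilde Y_i+\bar A'\mathcal E_i+(K_iB+\bar A'P_i\bar B)(U-\Theta X),\qquad\tilde Y_i(T)=0 .
\]
Hence $\sup_{[s,T]}|\tilde Y|\le C\int_s^T|\mathcal E|dt$. If $\mathcal E=0$, the solution has the form stated in (a), and the converse follows by substitution. The same computation applies to $S$.

For (b), put $e_i:=q_i-P_i\sigma$ on $[\tau,T]$. Its kernel is $\mathcal E_i$, and $\tilde Y(s)=e(s)$ by Lemma \ref{L1}. For $\alpha>0$, the Cauchy--Schwarz inequality and It\^o's isometry give
\[
\E\int_\tau^T\mathrm e^{\alpha s}|e(s)|^2ds\le\frac{C^2}{\alpha}\E\int_\tau^T\mathrm e^{\alpha t}\int_\tau^t|\mathcal E(t,s)|^2ds\,dt\le\frac{C^2}{\alpha}\E\int_\tau^T\mathrm e^{\alpha t}|e(t)|^2dt .
\]
Taking $\alpha>C^2$ yields $e=0$.
\end{proof}

\begin{mylem}\label{L3}
Fix $\tau\in[0,T)$, and suppose that $\Delta=0$ or that $\rho$ has no zero in $[\tau,T]$. For small $h_1$, (\ref{ric}) is solvable on $[\tau,T]$, and $K(t,s)$ and $S(t)$ equal $P^0(t)+O(h_1)$ uniformly. If $\rho$ has no zero in $[\tau,T]$, then $P$ is also $C^1$ on $[\tau,T-h_1]$, with $\dot P=\dot P^0+O(h_1)$.
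\end{mylem}

\begin{proof}
Replace the $F^{(j)}$ by bounded Lipschitz maps which agree with them near the curve $(P^0(t),P^0(t))$, $\tau\le t\le T$. If $\Delta=0$, the map $F^{(1)}$ does not occur. The modified system is solvable by contraction in an exponentially weighted supremum norm. Since $j(t,s)=2$ for $t>s+h_1$, the function $m(t):=\sup_{s\le t}|K(t,s)-P^0(t)|+|S(t)-P^0(t)|$ satisfies $m(t)\le Ch_1+C\int_t^Tm$. So $m=O(h_1)$, and the modification is inactive.

The value $P(s)$ is obtained from $S(s+h_1)$ by following the flow of $F^{(1)}$ back to $s+h_2$, and then that of $F^{(0)}$ back to $s$. These flows are $C^1$, and their differentials $\Lambda_1,\Lambda_0$ equal $I+O(h_1)$. By the chain rule,
\[
\dot P(s)=-F^{(0)}\big|_{t=s}+\Lambda_0\Big[(F^{(0)}-F^{(1)})\big|_{t=s+h_2}+\Lambda_1(F^{(1)}-F^{(2)})\big|_{t=s+h_1}\Big].
\]
All arguments are within $O(h_1)$ of $(P^0(s),P^0(s))$, which proves the last claim.
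\end{proof}

We can now give the positive part of the answer.

\begin{mythm}\label{T1}
Let (A1) hold, and suppose that $h_1=h_2$ or that $\rho$ has no zero in $[0,T]$. There are $h_0,C>0$ such that, for $0\le h_2\le h_1<h_0$ and every $x_0$, the game has a unique equilibrium $u$, and
\[
\E\int_0^T|u(t)-u^0(t)|^2dt\le Ch_1|x_0|^2 .
\]
\end{mythm}

\begin{proof}
Apply Lemma \ref{L3} with $\tau=0$. Put $\bar\Theta:=\Theta^{(2)}(S,P)$, and let $\dot{\bar x}=(A+B\bar\Theta)\bar x$, $\bar x(0)=x_0$. By Lemmas \ref{L1} and \ref{L2}, every equilibrium satisfies
\begin{align}
\sigma(t)&=[\bar A+\bar B\bar\Theta(t)]\bar x(t)+\int_0^t\Gamma(t,s)\sigma(s)dw(s),\label{volt}\\
u(t)&=\bar\Theta(t)\bar x(t)+\int_0^t\Theta(t,s)\Phi(t,s)\sigma(s)dw(s).\label{urep}
\end{align}
As $\Gamma$ is bounded, (\ref{volt}) has a unique square-integrable solution. Conversely, given this solution, the means and kernels described in Lemma \ref{L2}(a) satisfy Lemma \ref{L1}. This proves existence and uniqueness.

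The same formulas hold for zero delays. By Lemma \ref{L3}, the free terms in (\ref{volt}) and (\ref{urep}) are within $O(h_1)|x_0|$ of their delay-free values. The matrices $\Gamma$ and $\Theta\Phi$ are uniformly bounded, and are within $O(h_1)$ of their delay-free values when $t-s>h_1$. The estimate follows from It\^o's isometry and Gronwall's inequality.
\end{proof}

We turn to the case where $\rho$ vanishes. Note that $F^{(1)}=F^{(0)}-\Psi/r$, where $\Psi$ is the polynomial map
\[
\Psi_i(K,P):=(K_iB_2+\bar A'P_i\bar B_2)\adj(G_2(P))L_2(K,P).
\]
Let $t^*$ be the largest zero of $\rho$. Put $P^*:=P^0(t^*)$, $\Psi^*:=\Psi(P^*,P^*)$ and
\begin{equation}\label{const}
\begin{gathered}
\gamma:=\dot\rho(t^*),\qquad\kappa:=\tr\big[\adj(G_2(P^*))\bar B_2'\Psi_2^*\bar B_2\big],\\
\lambda:=\gamma^{-1}\tr\big[\adj(G_2(P^*))(B_2'\bar A'P_2^*\bar B_2-\bar B_2'P_2^*\bar AB_2)\big].
\end{gathered}
\end{equation}
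Thus $\kappa$ is the derivative of $r$ at $P^*$ in the direction $\Psi^*$. We need two further assumptions.

\medskip
\noindent{\bf (A2)} (Nondegenerate zero.) $0<t^*<T$, $\gamma\ne0$ and $\kappa\ne0$.

\noindent{\bf (A3)} (Irreducibility.) $\bar A$ is invertible, and $\{0\}$ and $\R^n$ are the only subspaces invariant under all the matrices $e^{-As}\bar Ae^{As}$, $s\in\R$.
\medskip

Under (A2) we have $\gamma>0$, because $\rho>0$ on $(t^*,T]$. Assumption (A3) enters only through the next lemma, which says that delayed players cannot confine the diffusion to a fixed hyperplane.

\begin{mylem}\label{L4}
Let (A3) hold, $h_2>0$ and $\bar Ax_0\notin\im\bar B$. For every admissible pair, $\Sigma(s):=\E[\sigma(s)\sigma'(s)]$ is positive definite for a.e. $s$.
\end{mylem}

\begin{proof}
Both controls are $\mathcal F_{s-h_2}$-measurable up to time $s$. Hence
\[
\sigma(s)-\E_{s-h_2}\sigma(s)=\bar A\int_{(s-h_2)^+}^se^{A(s-\xi)}\sigma(\xi)dw(\xi).
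\]
It follows that $\Sigma\ge\bar A\mathcal C\bar A'$ a.e., where
\[
\mathcal C(s):=\int_{(s-h_2)^+}^se^{A(s-\xi)}\Sigma(\xi)e^{A'(s-\xi)}d\xi
\]
is continuous. Insert this lower bound for $\Sigma$ into the definition of $\mathcal C$. The resulting integrand is continuous and positive semi-definite. So for $s>0$ the ranges $\mathcal V(s):=\im\mathcal C(s)$ satisfy
\[
\mathcal V(s)\supset e^{A(s-\xi)}\bar A\mathcal V(\xi),\qquad(s-h_2)^+\le\xi\le s .
\]
The choice $\xi=s$ gives $\bar A\mathcal V(s)=\mathcal V(s)$, since $\bar A$ is invertible. Therefore $e^{-As}\mathcal V(s)$ is nondecreasing, and it equals a fixed subspace $\mathcal V_0$ on some interval $(0,s_1)$. This subspace is invariant under $e^{-As}\bar Ae^{As}$ for $0<s<s_1$, and for all $s$ by analyticity.

Finally, $x$ is mean-square continuous and $\bar Ax_0\notin\im\bar B$, so $\Sigma(s)\ne0$ for a.e. small $s$. Thus $\mathcal V_0\ne\{0\}$, and (A3) gives $\mathcal V(s)=\R^n$ for all $s>0$.
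\end{proof}

The size of the lead $\Delta$ will enter through a universal function. For $b\ge0$, define an operator on $\ell^2(\{0,1,\dots\})$ by
\begin{equation}
(\mathcal J_b\phi)_k:=k\phi_k-b(\phi_{k-1}+\phi_{k+1}),\qquad\phi_{-1}:=0 .
\end{equation}
It is self-adjoint with compact resolvent, and its lowest eigenvalue is simple. Let $\phi^b$ be the corresponding eigenvector with $\phi_0^b=1$. For $b>0$ it is positive, by the Perron--Frobenius argument, and by orthogonality no other eigenvalue has a positive eigenvector. Put
\begin{equation}
\chi(b):=\Big(\sum_{k\ge0}(\phi_k^b)^2\Big)^{-1},\qquad\chi(\infty):=0 .
\end{equation}

\begin{mylem}\label{L5}
The function $\chi$ is continuous and strictly decreasing on $[0,\infty]$, with $\chi(0)=1$.
\end{mylem}

\begin{proof}
The value at $0$ is clear. Continuity on $[0,\infty)$ holds because the eigenvalue is simple and the perturbation is bounded. For $b>0$, write the eigenvalue equation for $\phi=\phi^b$ as $\phi_{k-1}+\phi_{k+1}=(k/b+c_b)\phi_k$. The variational principle gives $c_b\to2$ as $b\to\infty$. Then $\phi_k\to k+1$ for each $k$, so $\chi(b)\to0$.

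Let $0<b<\tilde b$, $\tilde\phi:=\phi^{\tilde b}$ and $\omega_k:=\phi_k\tilde\phi_{k+1}-\phi_{k+1}\tilde\phi_k$. Then $\omega_{-1}=0$, $\omega_k\to0$, and
\[
\omega_k-\omega_{k-1}=\big(k/\tilde b-k/b+c_{\tilde b}-c_b\big)\phi_k\tilde\phi_k .
\]
The bracket decreases strictly in $k$, so $\omega_k>0$ for all $k\ge0$. Hence $\tilde\phi_k>\phi_k$ for $k\ge1$.
\end{proof}

In the next three lemmas we assume (A2) and fix a sequence of delays such that
\begin{equation}\label{seq}
0<h_2<h_1\to0,\qquad\Delta/h_2^2\to\theta\in[0,\infty],\qquad\text{and}\quad\kappa>0\ \text{ or }\ \theta=0 .
\end{equation}
We put $b:=\sqrt{\kappa\theta}/\gamma\in[0,\infty]$. Statements refer to all sufficiently late terms of the sequence. The symbols $o(1)$ are uniform in the time variables, and constants $C$ do not depend on the delays. We write $r(t):=r(P(t))$ and
\begin{equation}
\mu(s):=\int_{s+h_2}^{s+h_1}\frac{dt}{r(t)},\qquad D(s):=-\dot\mu(s)=\frac1{r(s+h_2)}-\frac1{r(s+h_1)}=\int_{s+h_2}^{s+h_1}\frac{\dot r(t)}{r(t)^2}dt .
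\end{equation}
Near $t^*$ the system (\ref{ric}) is not a regular perturbation of the delay-free one, because $F^{(1)}$ has a pole. We show that $r$ reaches zero nevertheless.

\begin{mylem}\label{L6}
There are $t_h<t_1$, both tending to $t^*$, and $0<\delta<\min(h_2,\Delta)$, all depending on the delays, with the following properties. The system (\ref{ric}) is solvable on $[t_h-\delta,T]$, $r(t_h)=0$, $r>0$ on $(t_h,T]$, and $r(t_1)^2/h_1\to\infty$. On $[t_h-\delta,t_1+h_1]$, $P$ is $C^1$ and
\begin{gather}
P=P^*+o(1),\qquad S=P^*+o(1),\qquad\dot r\ge\gamma/2,\qquad|\dot P|\le C\dot r,\label{est}\\
\dot r=\gamma+o(1)+(\kappa+o(1))D.\label{rdot}
\end{gather}
Moreover $D=o(1)$ on $[t_1,t_1+h_1]$, and on the whole interval if $\theta=0$.
\end{mylem}

\begin{proof}
Put $V:=\dot P^0(t^*)=-F^{(2)}(P^*,P^*)$.

{\it Step 1. The starting point.} Lemma \ref{L3} applies on $[t_1,T]$ for each fixed $t_1>t^*$. Let $t_1\downarrow t^*$ slowly enough along the sequence. Then (\ref{ric}) is solvable on $[t_1,T]$ with $r>0$, and $r(t_1)^2/h_1\to\infty$. On $[t_1,t_1+2h_1]$ we have $P,S=P^*+o(1)$, $\dot P=V+o(1)$ and $\dot r=\gamma+o(1)$. In particular $\mu,D=o(1)$ on $[t_1,t_1+h_1]$.

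{\it Step 2. A priori bounds.} Let $\gamma_0:=\gamma$ if $\theta=0$, and $\gamma_0:=\min(\gamma,\kappa)$ otherwise. Put $C_0:=2(|V|+|\Psi^*|+2)/\gamma_0$. Let $\mathcal T$ be the set of $\tau\in(0,t_1]$ such that (\ref{ric}) is solvable on $[\tau,T]$ and, on $[\tau,t_1+h_1]$, $P$ is $C^1$, $r>0$ and
\begin{equation}\label{boot}
\dot r\ge\gamma/2,\qquad|\dot P|+D\le C_0\dot r,\qquad\text{and also }\dot r\le2\gamma\text{ if }\theta=0 .
\end{equation}
This is an interval containing $t_1$. Put $t_h:=\inf\mathcal T$. For $s\in\mathcal T$ we have $D(s)\ge0$, and integration of (\ref{boot}) gives
\[
t_1-s\le2r(t_1)/\gamma=o(1),\qquad|P(s)-P(t_1)|+\mu(s)-\mu(t_1)\le C_0r(t_1)=o(1).
\]
Thus $t_h\to t^*$, $P=P^*+o(1)$ and $\mu=o(1)$. Since $F^{(2)}$ is bounded near $(P^*,P^*)$, also $S=P^*+o(1)$. On the window $[s+h_2,s+h_1]$ we have $\partial_tK=-F^{(0)}+\Psi/r$. As $\mu(s)=o(1)$, it follows that $K(t,s)=P^*+o(1)$ there.

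{\it Step 3. The derivative of $P$.} Fix $s\in\mathcal T$. Put $r_i:=r(s+h_i)$ and $\mathcal LK:=(A'K_i+K_iA)_{i=1,2}$. On the window define
\[
\psi(t):=\Psi(K(t,s),P(t)),\qquad W(t):=\partial_sK(t,s)+\psi(t)/r_1 .
\]
Differentiating $K(s+h_1,s)=S(s+h_1)$ gives $W(s+h_1)=(F^{(0)}-F^{(2)})|_{t=s+h_1}$. Denote the partial differentials of $\Psi$ by $\Psi_K,\Psi_P$. Then
\[
\partial_t\partial_sK=(-\mathcal L+\Psi_K/r)\partial_sK,\qquad\dot\psi=\Psi_K(-F^{(0)}+\psi/r)+\Psi_P\dot P .
\]
In the equation for $W$ the two terms $\Psi_K\psi/(rr_1)$ cancel, which leaves
\[
\dot W=(-\mathcal L+\Psi_K/r)W+\big(\mathcal L\psi-\Psi_KF^{(0)}+\Psi_P\dot P\big)/r_1 .
\]
By (\ref{boot}) the last term is at most $C\dot r/r_1$ in norm. Its integral over the window is therefore at most $C(r_1-r_2)/r_1=Cr_2D(s)=o(1)D(s)$. Since $\mu(s)=o(1)$, Gronwall's inequality gives $W(s+h_2)=W(s+h_1)+o(1)(1+D(s))$. So $\tilde K(s):=K(s+h_2,s)$ satisfies
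\[
\dot{\tilde K}(s)=-F^{(0)}\big|_{t=s+h_2}+W(s+h_2)+D(s)\psi(s+h_2)=V+D(s)\Psi^*+o(1)(1+D(s)).
\]
The equation for $K$ is linear on $[s,s+h_2]$, and yields
\begin{equation}\label{Pvolt}
P(s)=e^{h_2\mathcal L}\tilde K(s)+\int_s^{s+h_2}e^{(t-s)\mathcal L}\big(Q+\bar A'P(t)\bar A\big)dt .
\end{equation}
The derivative of the integral is $o(1)$. Consequently
\begin{equation}\label{Pdot}
\dot P=V+D\Psi^*+o(1)(1+D).
\end{equation}
Applying the differential of $r$ gives (\ref{rdot}) on $\mathcal T$.

{\it Step 4. Continuation.} If $\theta=0$, then (\ref{boot}) gives $r\ge\gamma h_2/2$ on each window, so $D\le8\Delta/(\gamma h_2^2)=o(1)$ and $\dot r=\gamma+o(1)$. Otherwise $\kappa>0$. In both cases $\dot r\ge\gamma-o(1)$ and $\dot r\ge(\gamma_0-o(1))(1+D)$. Together with (\ref{Pdot}), this shows that all inequalities in (\ref{boot}) hold on $\mathcal T$ with a fixed margin.

By Step 2, $P$ and $S$ have limits at $t_h$. For $t_h-\delta\le s\le t_h$ with $\delta<h_2$, the window lies in $(t_h,T]$, where $P$ is known and $r>0$. If $\delta$ is small, then $\mu(s)=o(1)$ by continuity. So $K(t,s)$ exists for $t\ge s+h_2$, and $\tilde K$ is $C^1$. The linear Volterra equation (\ref{Pvolt}) now extends $P$ to $[t_h-\delta,t_h]$ as a $C^1$ function. The remaining values of $K$ solve a linear equation, and $S$ extends because $G(P^*)$ is invertible.

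If $r(t_h)$ were positive, $\mathcal T$ would contain points to the left of $t_h$. Hence $r(t_h)=0$. After shrinking $\delta$, all the estimates extend to $[t_h-\delta,t_h]$ by continuity.
\end{proof}

Although $P$ is uniformly close to $P^*$, the slope of $r$ at its zero need not be close to $\gamma$. The next lemma identifies it.

\begin{mylem}\label{L7}
After shrinking $\delta$, we have $\gamma/\dot r\to\chi(b)$ uniformly on $J:=[t_h-\delta,t_h+\Delta]$.
\end{mylem}

\begin{proof}
By continuity it suffices to consider $[t_h,t_h+\Delta]$. The case $\theta=0$ is contained in Lemma \ref{L6}, so let $\kappa>0$.

{\it Case $0<\theta<\infty$.} Let $m_k$ be the supremum of $\dot r$ on $[t_h+kh_2,t_1+h_1]$, with $m_k=0$ if this interval is empty. From $r(t)\ge\gamma(t-t_h)/2$ and (\ref{rdot}) we get $m_k\le2\gamma+Cm_{k+1}/(k+1)^2$. Hence $m_0\le2\gamma\sum_kC^k/(k!)^2$, so $\dot r$ and $D$ are bounded. In particular $(t_1-t_h)/h_2\to\infty$.

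Pass to any subsequence along which $r(t_h+kh_2)/h_2\to y_k$ for every $k\ge0$. Then $y_0=0$ and $y_k\ge\gamma k/2$. Since $\Delta/h_2\to0$, we have $r/h_2\to y_k$ uniformly on
\[
I_k:=[t_h+kh_2,\ t_h+kh_2+(k+1)\Delta].
\]
The window of each $s\in I_k$ lies in $I_{k+1}$, so $\mu(t_h+kh_2)/h_2\to\theta/y_{k+1}$. Integrating (\ref{rdot}) over $[t_h,t_h+kh_2]$ and dividing by $h_2$, we obtain
\[
y_k+\kappa\theta/y_{k+1}=\gamma k+\kappa\theta/y_1,\qquad k\ge0 .
\]
Put $\phi_{-1}:=0$, $\phi_0:=1$ and $\phi_k:=\sqrt{\kappa\theta}\,\phi_{k-1}/y_k$ for $k\ge1$. The recursion becomes
\[
b(\phi_{k-1}+\phi_{k+1})=\big(k+\kappa\theta/(\gamma y_1)\big)\phi_k .
\]
The sequence $(\phi_k)_{k\ge0}$ is positive and decays factorially, so it equals $\phi^b$.

Let $\overline g_k:=\limsup\sup_{I_k}\dot r$ and $\underline g_k:=\liminf\inf_{I_k}\dot r$. By (\ref{rdot}),
\[
\phi_k^2\overline g_k\le\gamma\phi_k^2+\phi_{k+1}^2\overline g_{k+1},\qquad\phi_k^2\underline g_k\ge\gamma\phi_k^2+\phi_{k+1}^2\underline g_{k+1}.
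\]
Both sequences are bounded, so summation gives $\overline g_0=\underline g_0=\gamma/\chi(b)$. This limit does not depend on the subsequence.

{\it Case $\theta=\infty$.} Now $h_1=o(\sqrt\Delta)$. Fix $\varepsilon\in(0,1)$, and define $t_-<t_+$ in $(t_h,t_1)$ by
\[
r(t_-)^2=\kappa\Delta/2,\qquad r(t_+)^2=(1+\varepsilon)\kappa\Delta .
\]
Let $m_j$ now be the supremum of $\dot r$ on $[\max(t_-,t_+-jh_1/6),t_1+h_1]$. By (\ref{rdot}), $m_0\le2\gamma+(1+o(1))m_0/(1+\varepsilon)$, so $m_0$ is bounded. For $t_-\le s\le t_1$, (\ref{rdot}) gives
\[
\dot r(s)\le2\gamma+\frac3\Delta\int_{s+h_2}^{s+h_1}\dot r\,dt .
\]
If also $s\ge t_+-(j+1)h_1/6$, the part of the window to the left of $t_+-jh_1/6$ has length at most $(h_1/6-h_2)^+\le\Delta/6$. Therefore $m_{j+1}\le2\gamma+3m_j+m_{j+1}/2$, and each $m_j$ is bounded along the sequence. As $r(t_+)-r(t_-)$ is of order $\sqrt\Delta$, this forces $(t_+-t_-)/h_1\to\infty$.

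So for each fixed $j$ we eventually have $r^2\le(1+\varepsilon)\kappa\Delta$ on $[t_h,t_h+(j+1)h_1]$. By (\ref{rdot}), the infima $n_j$ of $\dot r$ on $[t_h,t_h+jh_1]$ satisfy
\[
n_j\ge\gamma+o(1)+\frac{1+o(1)}{1+\varepsilon}\,n_{j+1}.
\]
Hence $\liminf n_1\ge\gamma\sum_{j\ge0}(1+\varepsilon)^{-j}\ge\gamma/\varepsilon$. Since $\varepsilon$ is arbitrary, $n_1\to\infty$.
\end{proof}

Put $\mathcal I:=(t_h-h_2-\delta,t_h-h_2)\subset(0,T)$. Noise arriving at $s\in\mathcal I$ is known to player 2 alone at the singular time $t_h$. The window $[s+h_2,s+h_1]$ is contained in $J$ and has $t_h$ in its interior.

\begin{mylem}\label{L8}
For $s\in\mathcal I$, consider the closed system on $[s+h_2,T]$.

(a) If $\lambda\chi(b)<1/2$, the initial values $X(s+h_2)$ of its solutions form a proper subspace of $\R^n$.

(b) If $\lambda\chi(b)>1/2$, it has a solution with $X(s+h_2)=0$ and $U\ne0$. For $s$ in some nondegenerate compact subinterval of $\mathcal I$, these solutions can be chosen measurably in $s$, with $X,Y$ bounded and $U$ bounded in $L^2$.
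\end{mylem}

\begin{proof}
{\it Step 1. Reduction to one singular control.} By Lemma \ref{L2}(a), the system on $[s+h_1,T]$ amounts to the condition $Y_i=S_iX$ at $s+h_1$. On the window $U_1=0$, and $z:=(X,Y_1,Y_2)$ satisfies
\[
\dot z=M_0z+N_0U_2,\qquad G_2U_2=\ell_0z:=-B_2'Y_2-\bar B_2'P_2\bar AX .
\]
Here $N_0$ is the column with blocks $B_2$, $-\bar A'P_1\bar B_2$, $-\bar A'P_2\bar B_2$, and all coefficients are affine in $P(t)$.

Since $\gamma\ne0$, we have $\adj G_2(P^*)\ne0$. So some minor of order $d_2-1$ is nonzero near $P^*$. Use it to eliminate all components of $U_2$ but one, called $\nu$; if $d_2=1$, simply take $\nu=U_2$. The system becomes
\begin{equation}\label{sing}
\dot z=Mz+N\nu,\qquad r\nu=\ell z,
\end{equation}
where $M,N,\ell$ are smooth functions of $P$ near $P^*$. For $r\ne0$ we have $M+N\ell/r=M_0+N_0\adj(G_2)\ell_0/r$. Hence $N\ell=N_0\adj(G_2)\ell_0$ at $P^*$, and taking traces gives $\ell N=\lambda\gamma$ at $P^*$.

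The functional $\ell^*X:=\ell(P^*)(X,P_1^*X,P_2^*X)$ is nonzero. Otherwise $N_0\adj(G_2)L_2=0$ at $(P^*,P^*)$, which would give $\Psi^*=0$ and $\kappa=0$.

{\it Step 2. An energy identity.} Let $\eta:=\ell z=r\nu$. By (\ref{est}), $\dot\eta=\ell N\nu+f$ with $|f|\le C\dot r|z|$. Thus for $t\ne t_h$,
\begin{equation}\label{energy}
\frac d{dt}\Big(\frac{\eta^2}r\Big)=\Big(\frac{2\ell N}{\dot r}-1\Big)\dot r\nu^2+2f\nu .
\end{equation}
By Lemma \ref{L7}, the bracket on the right tends to $2\lambda\chi(b)-1$ uniformly on $J$.

{\it Step 3. Proof of (a).} Since $\nu\in L^2$ and $r$ is $C^1$ with $r(t_h)=0$, the quantity $\eta^2/r=r\nu^2$ tends to zero along some sequence approaching $t_h$ from each side. Integrate (\ref{energy}) over the interval $J_t$ between $t_h$ and a point $t$ of the window. The bracket is bounded above by a negative constant, and $r$ has the sign of $t-t_h$. So Young's inequality gives, for a fixed $c>0$,
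\[
\frac{\eta(t)^2}{|r(t)|}+c\int_{J_t}\dot r\nu^2\le C\int_{J_t}\dot r|z|^2\le C|r(t)|\sup|z|^2,
\]
where the supremum is over the window. As $r=o(1)$ on $J$, both $\sup|\eta|$ and $\int|\nu|$ are $o(1)\sup|z|$. By (\ref{sing}), so is the oscillation of $z$.

Put $X_0:=X(s+h_2)$. The condition at $s+h_1$ now gives $z=(X_0,P_1^*X_0,P_2^*X_0)+o(1)|X_0|$ on the window. Therefore $|\ell^*X_0|\le o(1)|X_0|$. Since $\ell^*\ne0$, the linear space of possible $X_0$ is proper.

{\it Step 4. Proof of (b).} Now the bracket in (\ref{energy}) is bounded below by a positive constant, and $\dot r$ is bounded on $J$. Let $a$ be either endpoint of the window. Between $a$ and $t_h$, (\ref{sing}) is a regular linear equation. Take any of its solutions, and integrate (\ref{energy}) between $a$ and a point on the same side of $t_h$. The boundary term at that point has the favourable sign. On this interval we obtain
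\[
\int\nu^2\le C\frac{\eta(a)^2}{|r(a)|}+C\int|z|^2,\qquad\sup|z|^2\le C|z(a)|^2+C\Delta\int\nu^2 .
\]
As $\Delta$ is small, these bounds show that $\nu\in L^2$ up to $t_h$. So $z$ has a one-sided limit at $t_h$. It lies in the hyperplane $\ker\ell(P(t_h))$, since otherwise $\nu=\ell z/r$ would not be in $L^2$.

On the left take $X(s+h_2)=0$, with $Y(s+h_2)\in\R^{2n}$ free. On the right take $X(s+h_1)\in\R^n$ free, with $Y_i=S_iX$ there. Matching the two limits imposes $3n-1$ linear equations on $3n$ unknowns, so there is a nonzero solution. It has $U\ne0$, for otherwise $X=0$ and then $Y=0$.

The matrix of the matching equations is continuous in $s$. On a small compact interval where its rank is constant, its kernel contains a continuous unit vector. This gives the required family.
\end{proof}

We are ready for the main result.

\begin{mythm}\label{T2}
Let (A1) and (A2) hold, and let the delays satisfy (\ref{seq}). Define the index
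\[
\Lambda(\theta):=\lambda\,\chi\big(\sqrt{\kappa\theta}/\gamma\big).
\]
For all sufficiently late terms of the sequence the following statements hold.

(i) If $\Lambda(\theta)<1/2$ and (A3) holds, the game has no equilibrium for any $x_0$ with $\bar Ax_0\notin\im\bar B$.

(ii) If $\Lambda(\theta)>1/2$, the equilibria for $x_0=0$ form an infinite-dimensional linear space. For every $x_0$, the set of equilibria is either empty or a translate of this space.
\end{mythm}

\begin{proof}
(i) Suppose that an equilibrium exists. By Lemmas \ref{L6} and \ref{L2}(b), $q_i=P_i\sigma$ on $[t_h-\delta,T]$. By Lemma \ref{L1}, for a.e. $s\in\mathcal I$ its kernels almost surely solve the closed system on $[s+h_2,T]$. On $[s,s+h_2]$ we have $U=0$, so $X(s+h_2,s)=e^{Ah_2}\sigma(s)$. By Lemma \ref{L8}(a), $\sigma(s)$ almost surely lies in a deterministic proper subspace. Thus $\Sigma(s)$ is singular for a.e. $s\in\mathcal I$, contrary to Lemma \ref{L4}.

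(ii) Let $(\hat X,\hat U,\hat Y,\hat Z)(t,s)$, $s\in\mathcal I_0=[s_0,s_0+\epsilon]$, be the family from Lemma \ref{L8}(b). We may assume that $2\epsilon<h_2$ and $\epsilon<s_0$. Extend the family to $s\le t<s+h_2$ by setting $\hat X,\hat U,\hat Z$ equal to zero and solving $-\partial_t\hat Y_i=A'\hat Y_i$. It then solves (\ref{det}) on $[s,T]$.

For a scalar function $\varphi\in L^2(\mathcal I_0)$, extended by zero, put
\[
c_i(t):=\int_t^Te^{A'(s-t)}\bar A'\hat Y_i(s,s)\varphi(s)ds .
\]
Impose the $2n$ linear conditions $c_1(s_0)=c_2(s_0)=0$. Then each $c_i$ vanishes outside $\mathcal I_0$.

Put $\zeta:=w(s_0)-w(s_0-\epsilon)$ and $\tau:=s_0+h_2>t_h-\delta$. Let $\sigma=0$ on $[0,\tau)$, and on $[\tau,T]$ let $\sigma$ be the square-integrable solution of
\[
\sigma(t)=\zeta\int_{\mathcal I_0}\varphi(s)(\bar A\hat X+\bar B\hat U)(t,s)dw(s)+\int_\tau^t\Gamma(t,s)\sigma(s)dw(s).
\]
Define $(x,u,p,q)$ to have zero means and the kernels
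\[
(X,U,Y_i,Z_i)(t,s):=\begin{cases}
\big(0,\,0,\,c_i(t),\,\varphi(t)\hat Y_i(t,t)\big),&s_0-\epsilon<s<s_0,\\
\zeta\varphi(s)(\hat X,\hat U,\hat Y_i,\hat Z_i)(t,s),&s\in\mathcal I_0,\\
\big(\Phi,\,\Theta\Phi,\,K_i\Phi,\,P_i(t)\Gamma\big)\sigma(s),&s\ge\tau,\\
0,&\text{otherwise}.
\end{cases}
\]
Each line solves (\ref{det}). For the first line, note that $Y_i$ and $Z_i$ vanish when $t-s>h_2$, because $2\epsilon<h_2$.

Integrating the kernels gives $\bar Ax+\bar Bu=\sigma$. It also gives $q_i(t)=\zeta\varphi(t)\hat Y_i(t,t)$ for $t<\tau$, and $q_i=P_i\sigma$ for $t\ge\tau$. Hence $X(s,s)=\sigma(s)$ and $Y_i(s,s)=q_i(s)$ in all four cases. By Lemma \ref{L1}, $u$ is an equilibrium for $x_0=0$.

The linear map $\varphi\mapsto u$ is injective, since $\hat U(\cdot,s)\ne0$ for every $s\in\mathcal I_0$. Its domain has finite codimension in $L^2(\mathcal I_0)$, so its range is infinite-dimensional. The last assertion follows from the linearity of (\ref{state}) and (\ref{ham}).
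\end{proof}

\begin{mycor}\label{C1}
Let (A1)--(A3) hold with $\kappa>0$.

(a) If $\lambda<1/2$, there is $h_0>0$ such that the conclusion of Theorem \ref{T2}(i) holds for all $0<h_2<h_1<h_0$.

(b) If $\lambda>1/2$, there is a unique $\theta_c\in(0,\infty)$ with $\Lambda(\theta_c)=1/2$. For each $\varepsilon>0$ there is $h_0>0$ with the following property. For $0<h_2<h_1<h_0$, the conclusion of Theorem \ref{T2}(i) holds if $h_1-h_2\ge(\theta_c+\varepsilon)h_2^2$, and that of Theorem \ref{T2}(ii) holds if $h_1-h_2\le(\theta_c-\varepsilon)h_2^2$.
\end{mycor}

\begin{proof}
Lemma \ref{L5} gives $\theta_c$ and the sign of $\Lambda(\theta)-1/2$. A sequence of counterexamples with $h_1\to0$ would have a subsequence along which $\Delta/h_2^2$ converges in $[0,\infty]$. This contradicts Theorem \ref{T2}.
\end{proof}

\begin{Remark}
The choice $\theta=0$ is allowed for either sign of $\kappa$, and gives a converse to Theorem \ref{T1}. If (A1)--(A3) hold and $\lambda\ne1/2$, there are arbitrarily small delays for which no $x_0$ with $\bar Ax_0\notin\im\bar B$ has a unique equilibrium. When $n>d_1+d_2$, this covers every $x_0$ outside a proper subspace.
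\end{Remark}

It remains to show that our assumptions are compatible with positive weights.

\begin{mythm}\label{T3}
Let $n=3$, $d_1=d_2=1$ and $T=5$. Each of the cases (a) and (b) of Corollary \ref{C1} occurs on a nonempty open set of coefficients with $Q_i,H_i,R_i>0$. These sets can be chosen so that each of their games has a unique equilibrium for every $x_0$ and all small $0\le h_1\le h_2$. In particular, a game in the first set is uniquely solvable for small delays when player 1 is at least as fast as player 2, but has no equilibrium for any small $0<h_2<h_1$ and any $x_0$ outside a plane.
\end{mythm}

\begin{proof}
Let $e_1,e_2,e_3$ be the standard basis, and let $-3/10<\beta\le0$. Take
\begin{gather*}
A=0,\quad\bar A=e_3e_1',\quad B_2=-B_1=\beta(2,0,1)',\quad\bar B_1=(-1,1,-3)',\quad\bar B_2=(1,-2,1)',\\
Q_1=Q_2=0,\quad R_1=R_2=1,\quad H_1=e_2e_2',\quad H_2=e_3e_3' .
\end{gather*}
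With $\xi:=T-t$, put $P_1^0:=e_2e_2'$ and $P_2^0:=e_3e_3'-\xi e_1(1,0,2\beta)$. Along this curve,
\[
G=\begin{bmatrix}2&-2\\-3+(1+6\beta)\xi&2-(1+2\beta)\xi\end{bmatrix},\qquad L_1=0,\qquad L_2=(1-4\beta\xi)(1,0,\beta).
\]
So $\det G=-2(1-4\beta\xi)\ne0$, and both rows of $\Theta^{(2)}$ equal $(1,0,\beta)$. It follows that $F_1^{(2)}=0$ and $F_2^{(2)}=-e_1(1,0,2\beta)$, which verifies (A1).

The function $\rho=2-(1+2\beta)\xi$ vanishes only at $\xi^*=2/(1+2\beta)\in(0,5)$. From (\ref{const}),
\[
\gamma=1+2\beta,\qquad\kappa=(1+\beta)^2(1-2\beta\xi^*)(1-4\beta\xi^*)>0,\qquad\lambda=\frac{8\beta^2}{(1+2\beta)^2}.
\]
Thus $\lambda=0$ for $\beta=0$, and $\lambda=2$ for $\beta=-1/4$. The diagonal block of player 1 is identically $2$.

The solution $P^0$ depends continuously on the coefficients in $C^1[0,T]$. So (A1), (A2), the signs of $\kappa$ and $\lambda-1/2$, and the positivity of the block of player 1 persist near these two games. For small $\varepsilon>0$, add $\varepsilon I$ to each $Q_i$ and $H_i$, and take
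\[
A=\varepsilon\operatorname{diag}(0,1,3),\qquad\bar A=e_3e_1'+\varepsilon(I+\mathbf 1\mathbf 1'),\qquad\mathbf 1:=(1,1,1)'.
\]
Then $\det\bar A=\varepsilon^2(4\varepsilon-1)\ne0$. The six off-diagonal entries of $e^{-As}\bar Ae^{As}$ are nonzero multiples of exponentials in $s$ with distinct nonzero exponents. So the span of these matrices contains every $e_je_k'$ with $j\ne k$, and (A3) holds. Assumption (A3) is open, by compactness of the Grassmannians.

Small neighbourhoods of the two perturbed games are the required sets. The claim for $h_1\le h_2$ is Theorem \ref{T1} with the players interchanged. The exceptional plane is $\bar A^{-1}\im\bar B$.
\end{proof}

\section{Concluding remarks}

When both players act on the diffusion, solvability of the delay-free Riccati equations does not make the equilibrium robust to small delays. The faster player's block of $G$ matters as well. On an open set of games with positive definite weights, an arbitrarily small lead for one player removes every equilibrium for almost all initial states, while a lead for the other player is harmless. On another open set, the way in which unique solvability fails changes across a parabola in the plane of the delays.

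Several cases are not settled here. They are degenerate zeros of $\rho$, the critical value $\Lambda(\theta)=1/2$, and $\kappa<0$ with $\theta>0$. Theorem \ref{T2} also needs $h_2>0$. Its part (i) says nothing about initial states with $\bar Ax_0\in\im\bar B$, and its part (ii) does not determine which nonzero initial states admit an equilibrium.

\end{document}
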